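# A subsampled bouncy particle sampler with near-linear event complexity for generalised linear models with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider posteriors on $\mathbb R^d$ whose potential is a sum of $n$ finite convex functions of linear predictors. We do not assume smoothness, strong convexity or a Bernstein–von Mises property. We study a variant of the subsampled Bouncy Particle sampler whose preconditioner matches the posterior covariance up to a constant factor and whose control variates are centred in the bulk of the posterior. For every data set, in stationarity and up to logarithms, it needs $O(d)$ events per effective sample of a bounded observable. No choice of its parameters improves this order in general.

Simulating the process with high accuracy requires, again up to logarithms, reading $d+W$ observations per effective sample. The explicit quantity $W$ is at most $n$ times a logarithm of the steepest slope, and is nearly linear in $d$ under polynomial growth conditions. The proof rests on a localisation of the posterior driven by branching diffusions. This also yields a dimension-free Brascamp–Lieb inequality with averaged curvature. When the curvature of each loss is a doubling measure, it follows that $O(\log n)$ posterior draws suffice to learn the preconditioner.

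**MSC:** Primary 60J25; secondary 65C05.

**Keywords:** piecewise deterministic Markov processes; bouncy particle sampler; subsampling; preconditioning; stochastic localisation.

## 1. Introduction

Piecewise deterministic Monte Carlo (PDMC) algorithms, such as the Zig-Zag sampler [8] and the Bouncy Particle sampler (BPS) [10], can target a posterior exactly while using one observation per event. Bertazzi and Bierkens [7] proposed to precondition them with a learned covariance matrix, proved ergodicity of the resulting adaptive schemes, and described versions with subsampling. Their discussion leaves two matters open. One is a proof that preconditioning improves performance. The other is whether subsampling can be efficient when the Bernstein–von Mises theorem does not apply.

Several works bear on these questions. The scaling analysis in [2] shows that control variates give a cost per sample independent of $n$, in fixed dimension and under a Bernstein–von Mises assumption. Limitations of subsampling are examined in [5, 16], and non-uniform subsampling for regression is developed in [27, 28]. Non-asymptotic bounds for finite sums, such as [12, 18], depend on smoothness constants of the summands. Convergence rates for PDMC algorithms were obtained by hypocoercivity in [3, 22]. For a general isotropic log-concave target, the sampler of [19] uses $\tilde O(d^2)$ evaluations of the potential from a warm start, and each evaluation reads all $n$ observations.

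We address both questions for generalised linear models with arbitrary finite convex losses, with the adaptation parameters frozen after a pilot phase. Theorem 3.2 shows that a subsampled BPS with an additional one-dimensional refreshment needs $\tilde O(d)$ events per effective sample in stationarity. The bound does not depend on the design, the responses or the losses. It covers quantile regression, hinge and Lasso penalties, and logistic regression with rare features or separable data, provided the posterior is proper. Theorem 3.3 bounds the number of observations read when the process is simulated up to a small error in total variation.

The main difficulty is that subsampling acts as a friction on the velocity. An integration by parts shows that the friction matrix has mean trace $O(d)$. If this trace were concentrated in one direction, the process would need time $d$ to relax, and hence $d^2$ events. Excluding this requires a relation between the posterior covariance and the curvature of the losses. The Brascamp–Lieb inequality [11] and its quantile version [23] do not supply one, because the Hessian of a piecewise linear potential vanishes almost everywhere.

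Our idea is to write the losses as sums of hinge functions and to let the weight of each hinge evolve as a branching diffusion. This represents the posterior as a mixture of log-concave measures in which the curvature of each hinge has been spread out. The construction is a localisation scheme in the sense of [13, 15]. It is also related to the Gaussian scale mixtures used for Poincaré inequalities in [6]. We rely on the recently proved Kannan–Lovász–Simonovits (KLS) inequality [4, 9, 26, 29].

Section 2 defines the sampler and Section 3 states the results. The main proofs are in Section 4, and Section 5 treats some regression models. Appendix A concerns the implementation and Appendix B contains the remaining proofs.

## 2. The adaptive scheme

### 2.1. The target and the control variates

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$ with

$$U(x)=\sum_{j=1}^n \ell_j(\langle a_j,x\rangle),\tag{1}$$

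where $a_j\ne0$ and each $\ell_j:\mathbb R\to\mathbb R$ is convex. Gaussian, Laplace and total variation priors have this form, and we count their terms as observations. Integrability forces $n\ge d$. We write $\Sigma$ for the covariance matrix of $\pi$. For a convex function of one variable, a prime denotes the right derivative, and the second derivative is understood as a measure.

The adaptation parameters are an invertible matrix $M$ and reference values $r_1,\dots,r_n\in\mathbb R$. Fix $\tau_j\in\partial\ell_j(r_j)$ and put

$$\sigma_j=|M^Ta_j|,\qquad e_j=\frac{M^Ta_j}{\sigma_j},\qquad z_j(x)=\frac{\langle a_j,x\rangle-r_j}{\sigma_j},\qquad g=M^T\sum_j\tau_ja_j,$$

$$\varphi_j(z)=\ell_j(r_j+\sigma_jz)-\ell_j(r_j)-\tau_j\sigma_jz .$$

Then $\varphi_j\ge\varphi_j(0)=0$ and $M^T\nabla U=g+\sum_j\varphi_j'(z_j)e_j$ almost everywhere. The choice $r_j=\langle a_j,x^*\rangle$ gives the usual control variates at a point $x^*$.

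### 2.2. The locally refreshed BPS

The state is $(x,\theta)\in\mathbb R^d\times\mathbb R^d$. Between events it follows $\dot x=M\theta$, $\dot\theta=-g$. There are three kinds of events.

1. At rate $(\varphi_j'(z_j)\langle\theta,e_j\rangle)_+$, the component $\langle\theta,e_j\rangle$ changes sign.
2. At rate $|\varphi_j'(z_j)|$, the same component is redrawn from $\mathcal N(0,1)$. We call this a local refreshment.
3. At rate $1$, the whole velocity is redrawn from $\mathcal N(0,I)$.

The invariant measure is $\mu=\pi\times\mathcal N(0,I)$; see Lemma 4.1. Events 1 and 3 are those of the local BPS [10], and the exact integration of part of the force follows [30]. Randomising the velocity along the gradient goes back to forward event-chain methods [25]. As with the tuning rule used in [7], refreshments make up a constant proportion of the events. Here, however, a local refreshment changes only one component of the velocity.

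### 2.3. Choosing the parameters

Given pilot draws from $\pi$, we take $r_j$ to be the empirical median of $\langle a_j,X\rangle$. For $M$ we consider two options.

a) $MM^T$ is the empirical covariance, as in [7]. This requires more than $d$ draws, and $O(d)$ independent draws suffice [1].

b) $(MM^T)^{-1}=\sum_j\hat D_ja_ja_j^T$, where $\hat D_j=\ell_j''(\hat J_j)/|\hat J_j|$ and $\hat J_j$ is the open empirical interquartile interval of $\langle a_j,X\rangle$.

The pilot draws and the starting point can be produced, up to a small error in total variation, by a general polynomial-time sampler such as that of [20]. This one-off cost involves the full data set and is not included in the bounds below.

## 3. Theoretical results

### 3.1. Convergence properties

**Assumption 3.1.** For some $\kappa\ge1$ we have $\kappa^{-1}MM^T\preceq\Sigma\preceq\kappa MM^T$. Moreover, $\frac14\le\pi(z_j>0)\le\frac34$ for every $j$.

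This is a condition on the parameters only, and $\kappa=1$ is available for every target (1). Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$.

**Theorem 3.2.** *Let Assumption 3.1 hold and start the locally refreshed BPS from $\mu$. The expected number of events in $[0,T]$ is at most $CdT$. Moreover, let $T\ge1$, $\delta\in(0,1)$ and $L=\log(2nT/\delta)$. Then every bounded measurable $f$ satisfies*

$$\mathbb E\Big(\frac1T\int_0^Tf(X_t)\,dt-\pi(f)\Big)^2\le\frac{CL^2}{T}\operatorname{Var}_\pi f+\delta\|f\|_\infty^2.\tag{2}$$

Thus $Ckd\log^2(2nk/\delta)$ events match the mean squared error of $k$ independent draws, up to $\delta\|f\|_\infty^2$. If the initial law has a bounded density with respect to $\mu$, both bounds are multiplied by its supremum.

*Remark.* The order $d$ is optimal. Take $U(x)=\sum_{j\le d}|x_j|$, with any $M$, any slopes $\tau_j$ and any refreshment rates, and write $v=M\theta$. Observation $j$ causes reflections at mean rate at least $\frac12\mathbb E|v_j|$. This also bounds the rate at which $x_j$ changes sign. If the expected number of events in $[0,T]$ is at most $d/4$, some coordinate therefore keeps its sign with probability at least $3/4$. For $f=\operatorname{sign}x_j$, the left side of (2) is then at least $3/4$.

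### 3.2. Computational cost

With $L$ as above, let $R=C_1L$ for a sufficiently large $C_1=C_1(\kappa)$. Define

$$w_j=\sup_{|z|\le R}|\varphi_j'(z)|,\qquad W=\sum_{j=1}^n\log(1+w_j).$$

The quantities $g$, $e_j$ and $w_j$ are computed in one preliminary pass. Afterwards, working in the coordinates $M^{-1}x$, reading an observation costs $O(d)$ arithmetic operations, plus scalar evaluations of $\varphi_j'$ and logarithmic bookkeeping.

**Theorem 3.3.** *Under the conditions of Theorem 3.2, Algorithm 1 of Appendix A can be coupled with the stationary process so that the two paths agree on $[0,T]$ on an event $\Omega$ of probability at least $1-\delta$. The number $N$ of times an observation is read satisfies*

$$\mathbb E[N\mathbf 1_\Omega]\le CTL(d+W).$$

We always have $W\le n\log(1+\max_jw_j)$. The number of passes over the data per effective sample is therefore polylogarithmic in $nT/\delta$ and in the steepest slope. Section 5 gives conditions under which $W=\tilde O(d)$.

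### 3.3. Learning the transformation matrix

Let $J_j$ be the open interquartile interval of $\langle a_j,X\rangle$ under $\pi$, and put $D_j=\ell_j''(J_j)/|J_j|$.

**Theorem 3.4.** *There is a universal constant $C$ such that every target (1) satisfies*

$$\sum_jD_j\,a_ja_j^T\preceq C\,\Sigma^{-1}.$$

The Brascamp–Lieb inequality gives this with the infimum of $\ell_j''$ over the real line in place of the average $D_j$.

We call a loss *$K$-doubling* if $\ell''(2J)\le K\ell''(J)$ for every bounded open interval $J$, where $2J$ has the same centre and twice the length. Examples are $|t-y|^p$ with $p>1$, for which $K$ depends only on $p$.

**Corollary 3.5.** *Suppose that all losses are $K$-doubling. Given $C\log(2n/\delta)$ independent draws from $\pi$, with $C$ universal, the empirical medians and option b) satisfy Assumption 3.1 with probability at least $1-\delta$. Here $\kappa$ depends only on $K$.*

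## 4. Proofs of the main theorems

### 4.1. Preliminaries

We use the following known facts. For a vector-valued function, $\operatorname{Var}$ denotes the sum of the variances of its components.

**(F1)** The KLS inequality [26, Theorem 1]. A log-concave density $\nu$ with covariance $\Sigma_\nu$ satisfies $\operatorname{Var}_\nu f\le C_0\,\nu(\langle\Sigma_\nu\nabla f,\nabla f\rangle)$ for locally Lipschitz $f$, with $C_0=161$.

**(F2)** Marginals of log-concave functions are log-concave. If $\nu\propto e^{-V}$ and $V-\frac12\langle Hx,x\rangle$ is convex for some $H\succ0$, then $\Sigma_\nu\preceq H^{-1}$ [11].

**(F3)** A log-concave real variable $Y$ with standard deviation $s$ has density at most $1/s$, and at most $Cs^{-1}e^{-c|y-\mathbb EY|/s}$ at $y$ [20]. Its survival function is log-concave, so $\mathbb E[Y-b\mid Y>b]$ is non-increasing in $b$.

The next two lemmas are proved in Appendix B.

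**Lemma 4.1.** *The process started from $\mu$ is non-explosive and stationary. Let $\varphi_j^\varepsilon\to\varphi_j$ pointwise, with each $\varphi_j^\varepsilon$ convex and with $M,g,e_j,z_j$ fixed. Then the corresponding targets converge in total variation and in moments. The stationary path laws on $[0,T]$ also converge in total variation.*

**Lemma 4.2.** *Let $X\sim\pi$, where $\pi$ has Poincaré constant $C_P$, and let $Z\mid X\sim\mathcal N(X,\alpha^{-1}I)$. For $f\in L^2(\pi)$, a Borel set $A$ and $\eta>0$,*

$$\operatorname{Var}\mathbb E[f(X)\mid Z]\le\alpha C_P\operatorname{Var}_\pi f,\qquad \mathbb P\big(|\pi(A\mid Z)-\pi(A)|>\eta\big)\le2e^{-2\eta^2/(\alpha C_P)}.$$

### 4.2. A variance inequality for hinge potentials

A *hinge measure with parameter $\alpha>0$* is a probability density

$$\nu\propto\exp\Big(-V-\sum_km_k(y_k)_+\Big).$$

Here the sum is finite, $m_k\ge0$, each $y_k$ is an affine function with unit gradient $u_k$, and $V-\frac\alpha2|x|^2$ is finite and convex. Write $\chi_k=\mathbf 1\{y_k>0\}$ and $p_k=\nu(\chi_k)\in(0,1)$. Let $q_k$ be the value at zero of the continuous density of $y_k$ under $\nu$.

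**Lemma 4.3.** *For all vectors $\xi_k$ and scalars $b_k$,*

$$\operatorname{Var}_\nu\Big(\sum_km_k\chi_k\xi_k\Big)\le\sum_km_kq_k|\xi_k|^2,\tag{3}$$

$$\operatorname{Var}_\nu\Big(\sum_kb_km_k\big((y_k)_+-p_ky_k\big)\Big)\le C_0\alpha^{-1/2}\sum_km_kb_k^2.\tag{4}$$

*Proof.* It suffices to prove (3) for scalar $\xi_k$. Put $F_t=\sum_km_k[(y_k)_+-(y_k-t\xi_k)_+]$. By (F2), $\log\nu(e^{F_t})$ is concave in $t$. The ratio $F_t/t$ is bounded and tends almost everywhere to $\sum_km_k\chi_k\xi_k$. Moreover,

$$\nu(F_t)=t\sum_km_kp_k\xi_k-\frac{t^2}2\sum_km_kq_k\xi_k^2+o(t^2).$$

The coefficient of $t^2/2$ in $\log\nu(e^{F_t})$ is therefore the left side of (3) minus its right side. By concavity it is non-positive.

The function in (4) has gradient $\sum_kb_km_k(\chi_k-p_k)u_k$. Apply (F1), and then (3) with $\xi_k=b_k\Sigma_\nu^{1/2}u_k$. By (F3) and (F2), $q_k|\Sigma_\nu^{1/2}u_k|^2\le|\Sigma_\nu^{1/2}u_k|\le\alpha^{-1/2}$. ∎

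We will use such bounds in dual form. Suppose $\operatorname{Var}_\nu(\sum_kb_km_kF_k)\le K\sum_km_kb_k^2$ for all $b$. Taking $b_k=\operatorname{Cov}_\nu(f,F_k)$ gives

$$\sum_km_k\operatorname{Cov}_\nu(f,F_k)^2\le K\operatorname{Var}_\nu f.\tag{5}$$

#### 4.2.1. Localisation by branching diffusions

Under a reference law $\mathbb Q$, let $m_k(t)$, $t\le1$, be independent Feller diffusions. That is, $dm_k=\sqrt{m_k}\,dB_k$ with $m_k(0)=m_k$. Set

$$\rho_{k,t}=(y_k)_+-\omega_k(t)y_k,$$

$$\mathcal E_t(x)=\exp\Big(-\sum_k\int_0^t\rho_{k,s}(x)\,dm_k(s)-\frac12\sum_k\int_0^t\rho_{k,s}(x)^2m_k(s)\,ds\Big),$$

and let $\nu_t$ be the probability density proportional to $\mathcal E_t\nu$. We use two centrings: the *fixed* one $\omega_k=0$, and the *adaptive* one $\omega_k(t)=p_k(t):=\nu_t(\chi_k)$.

In both cases $\rho_{k,t}\ge0$, and

$$\rho_{k,t}^2=(1-\omega_k(t))^2(y_k)_+^2+\omega_k(t)^2(y_k)_-^2\tag{6}$$

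is convex. Hence $\nu_t$ is a hinge measure with parameter $\alpha$ and weights $m_k(t)$.

The adaptive centring is well defined. Indeed, $p_k(t)$ is a bounded smooth function of the weights and of the finitely many quantities $\int\omega_l\,dm_l$, $\int\omega_l^2m_l\,ds$ and $\int(1-\omega_l)^2m_l\,ds$. These solve a stochastic differential equation with bounded, locally Lipschitz coefficients, driven by $m_l$ and $\int m_l\,ds$.

For fixed $x$, the process $\mathcal E_t(x)$ is a stochastic exponential with bounded integrands. It is a martingale by Novikov's criterion on short intervals, since $\sup_{t\le1}\mathbb E_{\mathbb Q}e^{m_k(t)}<\infty$. From now on we work under the joint law $\nu(dx)\,\mathcal E_1(x)\,d\mathbb Q$. Then $X\sim\nu$, and $\nu_t$ is the conditional law of $X$ given the weights up to time $t$. Girsanov's theorem gives, conditionally on $X=x$,

$$dm_k=-\rho_{k,t}(x)m_k\,dt+\sqrt{m_k}\,dB_k^x,\tag{7}$$

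with independent Brownian motions $B_k^x$. In particular $\mathbb E[m_k(t)\nu_t(A)]\le m_k\nu(A)$ for every Borel set $A$. Taking $A=\mathbb R^d$, and then $A=\{|y_k|<\varepsilon\}$ with Fatou's lemma, we obtain

$$\mathbb E\,m_k(t)\le m_k,\qquad\mathbb E[m_k(t)q_k(t)]\le m_kq_k.\tag{8}$$

Finally, Itô's formula for the ratio $\nu(f\mathcal E_t)/\nu(\mathcal E_t)$ gives, for bounded or linear $f$,

$$d\nu_t(f)=-\sum_k\operatorname{Cov}_{\nu_t}(f,\rho_{k,t})\,dN_k,\qquad dN_k=dm_k+m_k\nu_t(\rho_{k,t})\,dt.\tag{9}$$

In the filtration of the weights, the $N_k$ are orthogonal continuous martingales with $d\langle N_k\rangle=m_k(t)\,dt$.

#### 4.2.2. The linear parts of the hinges

Inequality (4) controls the hinges after their linear parts have been removed. The next result controls those linear parts.

**Proposition 4.4.** *There is a universal $C$ such that, for every hinge measure and all scalars $b_k$,*

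$$\operatorname{Var}_\nu\Big(\sum_kb_km_kp_k(1-p_k)y_k\Big)\le C\sum_km_kb_k^2\big(\alpha^{-1/2}+q_k/\alpha\big).$$

*Proof.* By scaling we may take $\alpha=1$. Use the adaptive centring. By (4), inequality (5) holds for $\nu_t$ with weights $m_k(t)$, $F_k=\rho_{k,t}$ and $K=C_0$. With (9) this gives $\frac d{dt}\mathbb E\operatorname{Var}_{\nu_t}f\ge-C_0\,\mathbb E\operatorname{Var}_{\nu_t}f$, and hence

$$\operatorname{Var}_\nu f\le e^{C_0}\,\mathbb E\operatorname{Var}_{\nu_1}f.\tag{10}$$

Write $h_k=p_k(1-p_k)$, suppressing the time index. By (9) and Itô's formula,

$$d(m_kh_k)=h_k\,dN_k+m_k(1-2p_k)\,dp_k-\gamma_km_kh_k\,dt,$$

$$\gamma_k=\nu_t(\rho_k)+\frac1{h_k}\frac{d\langle p_k\rangle}{dt}+(1-2p_k)(\rho_k^+-\rho_k^-),$$

where $\rho_k^\pm=\nu_t(\rho_k\mid\pm y_k>0)$. We claim that $|\gamma_k|\le C$.

The middle term is at most $C_0$, by (5) with $f=\chi_k$. For the other terms, let $\bar y$ be the median of $y_k$ under $\nu_t$, so that $\nu_t(|y_k-\bar y|)\le1$ by (F2). If $\bar y\le0$, then (F3) gives $\nu_t(y_k\mid y_k>0)\le2$. If $\bar y>0$, then $\nu_t(y_k\mid y_k>0)\le\bar y+2$ and $(1-p_k)\bar y\le1$. In either case $0\le\rho_k^+\le3$. The same holds for $\rho_k^-$ by symmetry, which proves the claim.

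Let $\Gamma_k(t)=\exp\int_0^t\gamma_k\,ds\le C$, and define

$$v_t=\sum_kb_k\Gamma_km_kh_ku_k,\qquad\Xi_t(x)=\sum_kb_k\Gamma_km_k(1-2p_k)\chi_k(x)u_k.$$

Then $v_t$ is a local martingale, with

$$dv_t=\sum_k\big(b_k\Gamma_kh_ku_k-\operatorname{Cov}_{\nu_t}(\Xi_t,\rho_k)\big)\,dN_k.$$

By (5) and (3), the trace of its quadratic variation grows at rate at most $C\sum_kb_k^2m_k(t)(1+q_k(t))$. Let $\bar v=\int_0^1v_t\,dt$. From (8) we get

$$\mathbb E|\bar v-v_0|^2\le C\sum_kb_k^2m_k(0)(1+q_k(0)).\tag{11}$$

Now put $H_k=\int_0^1m_kh_k^2\,dt$. We have $\bar v=\sum_k\xi_ku_k$, where by the Cauchy–Schwarz inequality $\xi_k^2\le Cb_k^2H_k\int_0^1m_k\,dt$. By (6), $\rho_k^2-h_k^2y_k^2$ is convex. Thus (F2) gives $\Sigma_{\nu_1}\preceq(I+\sum_kH_ku_ku_k^T)^{-1}$. Since $v_0=(v_0-\bar v)+\sum_k\xi_ku_k$, another application of the Cauchy–Schwarz inequality yields

$$\operatorname{Var}_{\nu_1}\langle v_0,x\rangle\le|v_0-\bar v|^2+\sum_{k:H_k>0}\frac{\xi_k^2}{H_k}.$$

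Take expectations and use (8), (10) and (11). ∎

### 4.3. Proof of Theorem 3.4

The statement is affine invariant, so take $\Sigma=I$ and $|a_j|=1$. Then $|J_j|\ge1/2$ by (F3).

Approximate the losses by piecewise linear ones, keeping the intervals $J_j$ fixed. The masses $\ell_j''(J_j)$ are lower semicontinuous in this limit. By Lemma 4.1 we may therefore assume that the losses are piecewise linear, that $\frac12I\preceq\Sigma\preceq2I$, and that $\langle a_j,X\rangle$ has probability at least $1/5$ on each side of $J_j$. It suffices to bound the largest eigenvalue $\lambda$ of $\sum_j\bar m_ja_ja_j^T$, where $\bar m_j=\ell_j''(J_j)$.

Suppose $\lambda>0$. Let $v$ be a corresponding unit eigenvector and put $b_j=\langle a_j,v\rangle/\lambda$. Then $v=\sum_j\bar m_jb_ja_j$ and $\sum_j\bar m_jb_j^2=1/\lambda$.

Take $Z$ as in Lemma 4.2, with $\alpha\le1$. Call $j$ *good* if both sides of $J_j$ have probability at least $1/10$ given $Z$. Each $j$ fails to be good with probability at most $4e^{-c/\alpha}$. Split the sum defining $v$ into its good part $v'$ and the remainder $v''$.

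The measure $\pi(\cdot\mid Z)$ is a hinge measure with parameter $\alpha$. For good $j$, the hinges of $\ell_j$ located in $J_j$ have $p_k\in[0.1,0.9]$, and $q_k\le C$ by (F3). Proposition 4.4 gives $\operatorname{Var}(\langle v',X\rangle\mid Z)\le C/(\alpha\lambda)$.

For the remainder, $|v''|^2\le\lambda\sum_{j\text{ not good}}\bar m_jb_j^2$, so $\mathbb E|v''|^2\le4e^{-c/\alpha}$. By Lemma 4.2 and (F2),

$$\frac{1-C\alpha}2\le\mathbb E\operatorname{Var}(\langle v,X\rangle\mid Z)\le\frac C{\alpha\lambda}+\frac{8e^{-c/\alpha}}\alpha .$$

A sufficiently small universal $\alpha$ gives $\lambda\le C$. ∎

### 4.4. Proof of Theorem 3.2

A linear change of variables reduces the problem to $M=I$. By Lemma 4.1 we may replace each $\varphi_j$ by its interpolant on a finite grid containing zero, extended linearly. Then, up to a constant,

$$U(x)=\langle g,x\rangle+\sum_km_k(y_k)_+,$$

where $m_k>0$ and each $y_k$ equals $\pm z_j-b$ for some $j$ and some $b\ge0$. Assumption 3.1 persists with $2\kappa$ and with the bounds $1/5$ and $4/5$. In particular $\pi(\chi_k)\le4/5$.

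Write $\lambda_k=m_k\chi_k$ and $s_k=\langle\theta,u_k\rangle$. Equivalently, the process reflects $s_k$ at rate $\lambda_k(s_k)_+$ and redraws it at rate $\lambda_k$.

#### 4.4.1. The number of events

Let $p_k=\pi(\chi_k)$. The density of $y_k$ is at most $C$, so $\pi(y_k\mid y_k>0)\ge cp_k$ and $\pi(-y_k\mid y_k<0)\ge c(1-p_k)$. Hence $\operatorname{Cov}_\pi(\chi_k,y_k)\ge cp_k(1-p_k)\ge cp_k/5$. Integration by parts gives

$$\sum_km_k\operatorname{Cov}_\pi(\chi_k,y_k)=\mathbb E\langle\nabla U(X),X-\mathbb EX\rangle=d.$$

Therefore

$$\sum_j\pi\big(|\varphi_j'(z_j)|\big)=\sum_km_kp_k\le Cd.\tag{12}$$

By Fatou's lemma, the bound on the first sum extends to general losses. This proves the first assertion.

#### 4.4.2. An observation that carries little information

Set $R=C_1L$, $\alpha=1/R$ and $t_0=1/R^2$. Given $X\sim\pi$, draw $Z$ as in Lemma 4.2. Then run the localisation of $\nu_0=\pi(\cdot\mid Z)$ with the fixed centring. Put

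$$A_k=\int_0^{t_0}m_k(t)\,dt,\qquad S=\big(Z,(m_k(t_0),A_k)_k\big),\qquad Pf(x)=\mathbb E\big[\mathbb E[f(X)\mid S]\,\big|\,X=x\big].$$

The conditional law of $X$ given $S$ is $\nu_{t_0}$, and $P$ is a Markov operator that preserves $\pi$.

**Lemma 4.5.** *If $C_1$ is large enough, then every bounded $f$ with $\pi(f)=0$ satisfies*

$$\pi\big((Pf)^2\big)\le\tfrac12\pi(f^2)+Cne^{-cR}\|f\|_\infty^2.$$

*Proof.* Consider the $3n$ half-spaces $\{z_j>b\}$, where $b$ is zero or one of the two terciles of $z_j$ under $\pi$. Let $\zeta=0$ if $\nu_0$ and $\pi$ differ by more than $1/20$ on one of them. Otherwise let $\zeta$ be the first time that $\nu_t$ and $\pi$ differ by $1/10$ on one of them.

For $t<\zeta$ we have $p_k(t)\le9/10$. The terciles of $z_j$ are at least $c$ apart, so $\operatorname{Var}_{\nu_t}z_j\ge c$ and $q_k(t)\le C$. Write

$$(y_k)_+=\big((y_k)_+-p_k(t)y_k\big)+p_k(t)y_k.$$

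Apply (4) to the first part and Proposition 4.4 to the second. We find that (5) holds for $\nu_t$ with $F_k=(y_k)_+$ and $K=CR$. By (9),

$$d\langle\nu(f)\rangle_t\le CR\operatorname{Var}_{\nu_t}f\,dt\qquad(t<\zeta).$$

Up to time $t_0\wedge\zeta$, the mass of each half-space is thus a continuous martingale with quadratic variation at most $C/R$. The exponential martingale inequality and Lemma 4.2 give $\mathbb P(\zeta<t_0)\le Cne^{-cR}$. Using Lemma 4.2 again,

$$\mathbb E\,\nu_{t_0}(f)^2\le(C\alpha+CRt_0)\,\pi(f^2)+\mathbb P(\zeta<t_0)\|f\|_\infty^2.$$

The first coefficient is $C/R\le1/2$. Jensen's inequality completes the proof. ∎

#### 4.4.3. A vector field with small friction

As in [22], we control the process by solving a divergence equation. Here the solution is an average over the localised measures. Let $\mathcal G=\{x:\max_j|z_j(x)|\le R\}$.

**Lemma 4.6.** *For every bounded $f$ there is a vector field $\Phi\in H^1(\pi)$ such that*

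$$f-Pf=\langle\nabla U,\Phi\rangle-\operatorname{div}\Phi,\qquad\nabla\Phi=G+\sum_k\lambda_k\beta_ku_k^T,$$

*where the matrix field $G$ and the vector fields $\beta_k$ satisfy*

$$\pi\Big(|\Phi|^2+\|G\|_{\rm HS}^2+\sum_k\lambda_k|\beta_k|^2+\mathbf 1_{\mathcal G}\sum_k\lambda_k\langle u_k,\Phi\rangle^2\Big)\le CR^2\pi(f^2).\tag{13}$$

*Proof.* Fix $S$ and write $\nu_{t_0}\propto e^{-V_S}$. The function $V_S$ is locally Lipschitz, and its distributional Hessian is at least $\alpha I+\sum_kA_k\chi_ku_ku_k^T$. Let $\mathcal A=\Delta-\langle\nabla V_S,\nabla\rangle$. For $h\in C_c^\infty$, apply the integrated Bochner identity to mollifications of $V_S$ and pass to the limit. This gives

$$\nu_{t_0}\Big(\|\nabla^2h\|_{\rm HS}^2+\alpha|\nabla h|^2+\sum_kA_k\chi_k\langle u_k,\nabla h\rangle^2\Big)\le\nu_{t_0}\big((\mathcal Ah)^2\big).\tag{14}$$

For a positive locally Lipschitz density, $\mathcal A$ is essentially self-adjoint on $C_c^\infty$ [31]. Hence (14) extends to the unique centred solution $h_S$ of $-\mathcal Ah_S=f-\nu_{t_0}(f)$. This solution is measurable in $S$, being a limit of Galerkin approximations.

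Define $\Phi_S=\nabla h_S$ and $\Phi(x)=\mathbb E_x\Phi_S(x)$, where $\mathbb E_x$ denotes expectation given $X=x$. Averaging (14) gives

$$\mathbb E\Big(\|\nabla\Phi_S\|_{\rm HS}^2+\alpha|\Phi_S|^2+\sum_kA_k\chi_k\langle u_k,\Phi_S\rangle^2\Big)\le\pi(f^2),\tag{15}$$

with all fields evaluated at $X$. Averaging the weak form of the equation gives $\pi(\langle\Phi,\nabla h\rangle)=\pi(h(f-Pf))$ for $h\in C_c^\infty$. This is the divergence identity.

Given $X=x$, the vector $Z$ and the processes $m_k$ are mutually independent, by (7). The likelihood of $S$ is locally Lipschitz in $x$, with logarithmic gradient

$$\alpha(Z-x)-\sum_k\chi_k\Delta_ku_k,\qquad\Delta_k=m_k(t_0)-m_k+(y_k)_+A_k.$$

By (7), $\Delta_k$ is centred and has variance at most $m_kt_0$. Together with (15), this justifies weak differentiation under the expectation. We obtain the stated form of $\nabla\Phi$, with

$$G=\mathbb E_x\big[\nabla\Phi_S+\alpha\Phi_S(Z-x)^T\big],\qquad\beta_k=-\frac{\mathbb E_x[\Delta_k\Phi_S]}{m_k}.$$

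Bessel's inequality gives

$$\|G\|_{\rm HS}^2\le2\,\mathbb E_x\big(\|\nabla\Phi_S\|_{\rm HS}^2+\alpha|\Phi_S|^2\big),\qquad\sum_km_k|\beta_k|^2\le t_0\,\mathbb E_x|\Phi_S|^2.$$

With (15), this bounds the first three terms in (13).

For the last term, let $x\in\mathcal G$, so that $t_0(y_k)_+\le1$. Equation (7) gives $\bar A_k:=\mathbb E_xA_k\ge m_kt_0/e$ and $\operatorname{Var}_xA_k\le m_kt_0^3$. We have

$$\bar A_k\langle u_k,\Phi\rangle=\mathbb E_x[A_k\langle u_k,\Phi_S\rangle]-\langle u_k,\operatorname{Cov}_x(A_k,\Phi_S)\rangle.$$

Apply the Cauchy–Schwarz inequality to the first term. For the second, use Bessel's inequality for the independent variables $A_k$. Then

$$\sum_k\chi_k\bar A_k\langle u_k,\Phi\rangle^2\le2\,\mathbb E_x\sum_kA_k\chi_k\langle u_k,\Phi_S\rangle^2+2et_0^2\,\mathbb E_x|\Phi_S|^2.$$

Multiply by $e/t_0$ and use (15). ∎

#### 4.4.4. Dissipation by refreshments

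Let $\Pi_k$ denote the Gaussian average over the component $s_k$. We include the full refreshment as the index $k=0$, with $\lambda_0=1$ and with $\Pi_0$ the average over $\theta$. The following is a bound of Kipnis–Varadhan type.

**Lemma 4.7.** *Let $F_k\in L^2(\lambda_k\mu)$ satisfy $\Pi_kF_k=0$ for every $k\ge0$. Then*

$$\mathbb E\Big(\int_0^T\sum_{k\ge0}(\lambda_kF_k)(X_t,\Theta_t)\,dt\Big)^2\le4T\sum_{k\ge0}\mu(\lambda_kF_k^2).$$

*Proof.* By density we may assume that the $F_k$ are bounded. At each refreshment of type $k$ in $[0,T]$, record the value of $F_k$ just before the jump. Let $Y$ be the sum of these values. The integral is the compensator of $Y$, so their difference has second moment $T\sum_k\mu(\lambda_kF_k^2)$.

The diagonal terms in $\mathbb EY^2$ have the same total. Let $h_s(x,\theta)$ be the expected sum recorded during a period of length $s$ starting from $(x,\theta)$. By the Markov property and stationarity, the cross terms equal

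$$2\int_0^T\sum_k\mu\big(\lambda_kF_k\,\Pi_kh_{T-t}\big)\,dt.$$

This vanishes, because $\Pi_k$ is an orthogonal projection in $L^2(\lambda_k\mu)$. The triangle inequality gives the result. ∎

#### 4.4.5. Finalising the proof of Theorem 3.2

Assume $\pi(f)=0$. Let $i=\lceil R\rceil$ and $\tilde f=\sum_{l<i}P^lf$, so that $f=(\tilde f-P\tilde f)+P^if$. Iterating Lemma 4.5 gives

$$\pi(\tilde f^2)\le C\pi(f^2)+CR^2ne^{-cR}\|f\|_\infty^2,\qquad\pi\big((P^if)^2\big)\le Cne^{-cR}\|f\|_\infty^2.\tag{16}$$

Let $\Phi$ be the field given by Lemma 4.6 for $\tilde f$, and put $H(x,\theta)=\langle\theta,\Phi(x)\rangle$. The generator of the process acts by

$$\mathcal LH=\langle\theta,\nabla\Phi\,\theta\rangle-\langle g,\Phi\rangle-\sum_{k\ge1}\lambda_k\big(2(s_k)_+^2+s_k\big)\langle u_k,\Phi\rangle-H.$$

Since $\nabla U=g+\sum_{k\ge1}\lambda_ku_k$, we obtain $\tilde f-P\tilde f=-\mathcal LH+\sum_{k\ge0}\lambda_kF_k$, where

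$$F_0=\langle\theta,G\theta\rangle-\operatorname{tr}G-H,$$

$$F_k=\big(1-2(s_k)_+^2-s_k\big)\langle u_k,\Phi\rangle+s_k\langle\theta,\beta_k\rangle-\langle u_k,\beta_k\rangle.$$

Each $F_k$ satisfies $\Pi_kF_k=0$. Dynkin's formula gives

$$\int_0^T(\tilde f-P\tilde f)(X_t)\,dt=H(X_0,\Theta_0)-H(X_T,\Theta_T)+\mathcal M_T+\int_0^T\sum_k\lambda_kF_k\,dt,\tag{17}$$

where $\mathcal M$ is the compensated sum of the jumps of $H$. The formula extends from smooth compactly supported fields to $\Phi\in H^1(\pi)$ by density and stationarity, because the $\lambda_k$ are bounded.

Insert $\mathbf 1_{\mathcal G}(X_t)$ into the last integral, and replace $\mathcal M_T$ by $\int_0^T\mathbf 1_{\mathcal G}(X_t)\,d\mathcal M_t$. This leaves the right side of (17) unchanged if the path stays in $\mathcal G$. The modified martingale has variance at most

$$CT\,\pi\Big(|\Phi|^2+\mathbf 1_{\mathcal G}\sum_{k\ge1}\lambda_k\langle u_k,\Phi\rangle^2\Big).$$

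By Lemma 4.7 and (13), the modified right side has second moment at most $CTR^2\pi(\tilde f^2)$.

It remains to bound the probability of leaving $\mathcal G$. The supremum of $e^{c|z_j(X_t)|}$ over $[0,T]$ is at most its initial value plus its total variation. By stationarity and (F3), this has mean at most $CT$. Hence

$$\mathbb P(X_t\notin\mathcal G\text{ for some }t\le T)\le CnTe^{-cR}.\tag{18}$$

Combining these estimates with (16), the left side of (2) is at most

$$\frac{CR^2}T\pi(f^2)+CR^4nTe^{-cR}\|f\|_\infty^2.$$

For $C_1$ large enough, the coefficient of $\|f\|_\infty^2$ is at most $\delta/4$. Centring a function at most doubles its supremum norm, so (2) follows. ∎

## 5. Examples

We bound $W$ in three settings, under Assumption 3.1. Let $c_0=1/(8\sqrt\kappa)$. By (F3), both $\pi(z_j\ge c_0)$ and $\pi(z_j\le-c_0)$ are at least $1/8$. Therefore

$$\varphi_j''\big((-c_0,c_0)\big)\le8\,\pi\big(|\varphi_j'(z_j)|\big),\qquad\text{while}\qquad w_j\le\varphi_j''([-R,R]).\tag{19}$$

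### 5.1. Doubling losses

If all losses are $K$-doubling, then (19) and (12) give $W\le CK(CL)^{\log_2K}d$. For $L^p$ regression with fixed $p>1$, an effective sample therefore requires reading $\tilde O(d)$ observations. This holds for every design and every vector of responses for which the posterior is proper.

### 5.2. Non-smooth losses with polynomial total growth

Suppose $r_j=\langle a_j,x^*\rangle$, and let $\bar U(v)=\sum_j\varphi_j(z_j(x^*+v))$ be the Bregman divergence of $U$ at $x^*$. Assume that $\bar U(tv)\le At^p(\bar U(v)+d)$ for all $v$ and all $t\ge1$. This condition concerns only the sum of the losses.

By convexity, $w_j\le R^{-1}\max_\pm\varphi_j(\pm2R)\le8R^{-1}\pi(\varphi_j(2Rz_j/c_0))$. Integration by parts, (12) and the bound $|\pi(z_j)|\le C$ give

$$\mathbb E\,\bar U(X-x^*)\le\sum_j\pi\big(z_j\varphi_j'(z_j)\big)\le Cd.$$

Hence $W\le CA(CL)^pd$.

### 5.3. Logistic regression

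The logistic loss satisfies $|\ell'''|\le\ell''$. If $\sigma_j\le1/R$, then $\varphi_j''$ varies by a factor of at most $e^2$ on $[-R,R]$, and (19) gives $w_j\le CR\,\pi(|\varphi_j'(z_j)|)$. In all cases $w_j\le\sigma_j$. With a Gaussian prior, whose terms are $2$-doubling, we obtain

$$W\le CLd+\sum_{j:\ \sigma_j>1/R}\log(1+\sigma_j),$$

where the sum runs over the logistic terms. Up to a constant, $\sigma_j$ is the posterior standard deviation of the $j$-th linear predictor. Only observations with an uncertain predictor add to the cost.

## 6. Discussion

For generalised linear models with convex losses, a suitable linear preconditioner makes the number of events per effective sample nearly linear in the dimension, whatever the data. The shape of the posterior affects only the cost of thinning, through $W$. Under the growth conditions of Section 5 this cost is polylogarithmic in $n$, with no appeal to asymptotic normality.

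The results have some restrictions. We freeze the parameters after a pilot phase, and we do not analyse the continual adaptation of [7] in the presence of subsampling. The proof uses the local refreshments, so it does not cover the unmodified BPS. The process is exact, but Algorithm 1 reproduces it only with probability $1-\delta$.

Two questions remain. We do not know whether the logarithms in (2) are necessary. Nor do we know whether a comparable bound holds for convex terms that depend on many linear forms. Our argument uses the fact that the gradient of each term has a fixed direction.

## Appendix A: Implementation

The algorithm thins with bounds that remain valid over short time windows. Related ideas appear in [21], and in the lazy checking of constraints in [24]. Write $\psi_j=\min(|\varphi_j'|,w_j)$.

**Algorithm 1.**

1. If $w_j\le1$, set $B_j=w_j$ permanently.
2. If $w_j>1$, read observation $j$. Let $B_j$ be the least $B\in\{1,2,4,\dots\}$ such that $\psi_j\le B$ on $[z_j-1/B,\,z_j+1/B]$. Repeat this step after time $1/(RB_j)$.
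3. Follow the flow of Section 2.2, with full refreshments at rate $1$ and proposals for observation $j$ at rate $(R+1)B_j$.
4. At a proposal, read observation $j$. Perform event 1 or event 2 with probability equal to its rate divided by $(R+1)B_j$. If these probabilities sum to more than one, stop.

*Proof of Theorem 3.3.* Let $T_R$ be the first time at which some $|z_j|$ or some $|\dot z_j|=|\langle\theta,e_j\rangle|$ exceeds $R$. Before $T_R$ all the bounds are valid and the thinning is exact. Take $\Omega=\{T_R>T\}$.

The proof of (18) applies to general losses and controls the positions. Between events $\langle\theta,e_j\rangle$ is affine in time. It is therefore enough to examine it at times $0$ and $T$, and just before and after each event. By (12), stationarity and the Cauchy–Schwarz inequality in $\theta$, the expected number of these values exceeding $R$ in modulus is at most $CdTe^{-R^2/4}$. A union bound gives $\mathbb P(\Omega^c)\le\delta$.

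Before $T\wedge T_R$, the expected number of proposals and renewals for observation $j$ is at most

$$(2R+1)\int_0^T\mathbb E\big[B_j(t)\mathbf 1\{t<T_R\}\big]\,dt.$$

If $w_j\le1$, then $B_j\le2\log(1+w_j)$.

Suppose instead that $w_j>1$ and $B_j(t)=B\ge2$, with $t<T_R$. The value $B/2$ was rejected at the last renewal. Hence $B<2w_j$, and $z_j(X_t)$ lies within $3/B$ of the set $\{|\varphi_j'|>B/2\}$. This set is a union of at most two half-lines, and $z_j$ has density at most $C$. Summing over powers of two,

$$\mathbb E\big[B_j(t)\mathbf 1\{t<T_R\}\big]\le1+\sum_{2\le B<2w_j}\Big(B\,\pi\big(|\varphi_j'(z_j)|>B/2\big)+C\Big)\le C\Big(\pi\big(|\varphi_j'(z_j)|\big)+\log(1+w_j)\Big).$$

The initial reads in step 2 number at most $2W$. Summing over $j$ and using (12) completes the proof. ∎

## Appendix B: Omitted proofs

*Proof of Lemma 4.1.* Pointwise convergence of finite convex functions is locally uniform, and their derivatives converge in $L^1_{\rm loc}$. Since $U$ is coercive, the approximating potentials are eventually bounded below by a common function $a|x|-b$ with $a>0$. This gives convergence of the targets $\pi^\varepsilon$ in total variation and in moments.

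Suppose that the approximating processes are non-explosive and stationary. Couple one of them with the limiting process, so that events of each type occur together at the smaller of the two rates. The flows and jump kernels are identical. For any $r>0$, the probability that the two processes separate before time $T$ is at most

$$\|\pi-\pi^\varepsilon\|_{\rm TV}+\frac{\pi^\varepsilon(|x|)+T\,\mathbb E|M\Theta|}r+2T\sum_j\int_{|x|\le r}\big|\varphi_j'-(\varphi_j^\varepsilon)'\big|(z_j)\,d\pi^\varepsilon.$$

Letting $\varepsilon\to0$ and then $r\to\infty$ makes this arbitrarily small.

First apply this to smooth approximations with bounded derivatives, for which non-explosion and invariance are standard [14, 30]. It follows that both properties hold for all convex losses. The same bound then applies to an arbitrary approximating sequence. ∎

*Proof of Lemma 4.2.* The first bound is known; see [17]. For $F\in L^2$, Bessel's inequality gives

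$$|\nabla_x\mathbb E[F(Z)\mid X=x]|^2\le\alpha\operatorname{Var}(F(Z)\mid X=x).$$

The Poincaré inequality yields $\operatorname{Var}\mathbb E[F(Z)\mid X]\le\alpha C_P\operatorname{Var}F(Z)$. Taking adjoints gives the claim.

For the second bound, let $E=\{z:\pi(A\mid z)>\pi(A)+\eta\}$ have probability $p>0$, and put $h(x)=\mathbb P(Z\in E\mid X=x)$. A standard Gaussian vector conditioned on an event of probability $h$ has a mean of norm at most $\sqrt{2\log(1/h)}$. Thus $|\nabla h|^2\le2\alpha h^2\log(1/h)$.

The measure $h\pi/p$ is at total variation distance at least $\eta$ from $\pi$. The Hellinger bound on total variation, the Poincaré inequality and Jensen's inequality give

$$\eta^2\le\frac{\operatorname{Var}_\pi\sqrt h}p\le\frac{\alpha C_P}{2p}\,\pi\big(h\log(1/h)\big)\le\frac{\alpha C_P}2\log\frac1p.$$

The lower deviation is handled by replacing $A$ with its complement. ∎

*Proof of Corollary 3.5.* By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$. Every empirical quartile and median is a true quantile whose level is within $1/20$ of the intended one. In particular the condition on the $r_j$ holds.

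Let $s_j$ and $\bar y_j$ be the standard deviation and median of $\langle a_j,X\rangle$. Both $J_j$ and $\hat J_j$ contain $\bar y_j$, and by (F3) their lengths are comparable to $s_j$. For either interval $J$ and all $t\ge1$, doubling gives

$$\ell_j''\big((\bar y_j-ts_j,\ \bar y_j+ts_j)\big)\le C_K\,t^{\log_2K}\,\ell_j''(J).$$

It follows that $\hat D_j\le C_KD_j$. If $\pi_j$ denotes the density of $\langle a_j,X\rangle$, the exponential bound in (F3) also gives $\int\pi_j\,d\ell_j''\le C_K\hat D_j$.

By integration by parts, the Fisher information matrix $\pi(\nabla U\nabla U^T)$ equals $\sum_j(\int\pi_j\,d\ell_j'')\,a_ja_j^T$. The Cramér–Rao inequality and Theorem 3.4 now yield

$$\Sigma^{-1}\preceq C_K\sum_j\hat D_ja_ja_j^T\preceq C_K'\,\Sigma^{-1}.\qquad∎$$

## References

[1] Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* **23**.

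[2] Agrawal, S., Bierkens, J. and Roberts, G. O. (2024). Large sample scaling analysis of the Zig-Zag algorithm for Bayesian inference. arXiv:2411.14983.

[3] Andrieu, C., Durmus, A., Nüsken, N. and Roussel, J. (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Ann. Appl. Probab.* **31**.

[4] Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[5] Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. *J. Mach. Learn. Res.* **18**.

[6] Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.* **64**.

[7] Bertazzi, A. and Bierkens, J. (2020). Adaptive schemes for piecewise deterministic Monte Carlo algorithms. arXiv:2012.13924.

[8] Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* **47**.

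[9] Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[10] Bouchard-Côté, A., Vollmer, S. J. and Doucet, A. (2018). The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.* **113**.

[11] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**.

[12] Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[13] Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *Proc. FOCS*.

[14] Durmus, A., Guillin, A. and Monmarché, P. (2021). Piecewise deterministic Markov processes and their invariant measures. *Ann. Inst. H. Poincaré Probab. Statist.* **57**.

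[15] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**.

[16] Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

[17] Klartag, B. and Ordentlich, O. (2025). The strong data processing inequality under the heat flow. *IEEE Trans. Inform. Theory* **71**.

[18] Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Proc. COLT*.

[19] Liu, Y. P., Peng, R., Stepin, A. and Tang, C. (2026). Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

[20] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**.

[21] Lu, J. and Luo, Y. (2026). Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413.

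[22] Lu, J. and Wang, L. (2020). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. arXiv:2007.14927.

[23] Magazinov, A. and Peled, R. (2022). Concentration inequalities for log-concave distributions with applications to random surface fluctuations. *Ann. Probab.* **50**.

[24] Mangoubi, O. and Vishnoi, N. K. (2019). Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. *Proc. FOCS*.

[25] Michel, M., Durmus, A. and Sénécal, S. (2020). Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains. *J. Comput. Graph. Statist.* **29**.

[26] Milman, E. (2026). Presenting a simple proof of the KLS theorem via the moment map. arXiv:2612.30976.

[27] Prado, E., Nemeth, C. and Sherlock, C. (2024). Metropolis–Hastings with scalable subsampling. arXiv:2407.19602.

[28] Sen, D., Sachs, M., Lu, J. and Dunson, D. B. (2020). Efficient posterior sampling for high-dimensional imbalanced logistic regression. *Biometrika* **107**.

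[29] Song, Z. and Zhang, X. (2026). An $O(1)$ bound for the KLS constant. arXiv:2610.01447.

[30] Vanetti, P., Bouchard-Côté, A., Deligiannidis, G. and Doucet, A. (2017). Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296.

[31] Wielens, N. (1985). The essential self-adjointness of generalized Schrödinger operators. *J. Funct. Anal.* **61**.
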